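\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\tto{\rightrightarrows}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\G{\mathcal G}
\def\T{\mathcal T}
\def\Q{\mathcal Q}
\def\Hm{\mathcal H}
\def\gph{\mbox{\rm gph}\,}
\def\dom{\mbox{\rm dom}\,}
\def\inte{\mbox{\rm int}\,}
\def\dist{\mbox{\rm dist}}
\def\h{\hfill\square}
\def\ph{\varphi}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf ALMOST EVERYWHERE LIPSCHITZ CONTINUITY OF MINIMAL TIME FUNCTIONS: FACES OF THE DYNAMIC AND SHARP SMOOTHNESS OF THE MOVING TARGET}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
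\end{center}
{\small\noindent{\bf Abstract.} The minimal time function to a moving set in $\R^n$ is Lipschitz continuous near a given point if a coderivative condition holds at the nearest points of the set. We ask how smooth the graph of the moving set must be for this to happen almost everywhere. Sard's theorem calls for $n$ derivatives. We show that fewer are needed and that, for a tame convex dynamic, the optimal number is governed by the largest dimension $j$ of an exposed face that looks away from the origin. For one-parameter motions it is $j$ if $j\geq2$, and $2-\frac{2-j}{n-j}$ if $j\leq1$. With more parameters it is $\max\{j,n/2\}$. In particular, the sharp class for the Euclidean distance to a set moving in time is $C^{1,1-2/n}$.\\[1ex]
{\bf Key words.} minimal time function, moving target, Aubin property, coderivative, Morse--Sard theorem, exposed face\\[1ex]
{\bf AMS subject classifications.} 49J53, 49J52, 90C31, 58C25}

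\section{Introduction and Preliminaries}

The stability of a set-valued mapping $\G:\R^m\tto\R^n$ with closed graph is encoded in the function
\begin{equation}\label{D}
D(x,y):=\dist(y;\G(x)).
\end{equation}
Rockafellar \cite{r85} proved that $D$ is Lipschitz continuous around a point $(x,z)\in\gph\G$ exactly when $\G$ has the \emph{Aubin property} there. By Mordukhovich's criterion, this amounts to $D^*\G(x,z)(0)=\{0\}$. Here
$$D^*\G(x,z)(v):=\{u\;|\;(u,-v)\in N((x,z);\gph\G)\}$$
is the \emph{coderivative} and $N$ is the limiting normal cone. We follow \cite{mor,rw} for these notions and for the Fr\'echet and singular subdifferentials $\widehat\partial$ and $\partial^\infty$.

Nam and Lafferriere \cite{NL} replaced the Euclidean ball by a compact convex \emph{dynamic} $F\subseteq\R^n$, which need not contain the origin, and considered the \emph{minimal time function}
\begin{equation}\label{MT}
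\T(x,y):=\inf\{t\geq0\;|\;(y+tF)\cap\G(x)\neq\emptyset\}=\inf_{z\in\G(x)}\rho(z-y),
\end{equation}
where $\rho(w):=\inf\{t\geq0\;|\;w\in tF\}$. This function is lower semicontinuous. On its domain, the set $\Pi(x,y)$ of minimizers $z$, called \emph{nearest points}, is nonempty. Their Lipschitz criterion at points outside the graph involves the coderivative only at the nearest points. We use it in the following form (see Proposition \ref{crit}), with $\sigma(v):=\max_{f\in F}\la v,f\ra$: for every $z\in\Pi(x,y)$,
\begin{equation}\label{Q}
\big[u\in D^*\G(x,z)(v),\ \sigma(v)\leq0,\ \la v,z-y\ra=0\big]\Rightarrow[u=0,\ v=0].
\end{equation}
If $0\in\inte F$, this says that $\G$ has the Aubin property at all nearest points.

Our question is how smooth $\gph\G$ has to be for (\ref{Q}) to hold at almost every $(x,y)$. When $0\in\inte F$, one can apply Sard's theorem to the projection $\gph\G\to\R^m$. For a graph of class $C^n$, this gives the Aubin property at \emph{all} points over almost every $x$, and examples of Whitney's type \cite{W} show that no lower order gives that conclusion. Sard's theorem is the tool behind the genericity results of Spingarn and Rockafellar \cite{SR} and Ioffe \cite{I}; see \cite{DIL} for semialgebraic data. In control theory, the non-Lipschitz set of a minimum time function has been shown to be small for several classes of systems with a fixed target \cite{ABC,ACS,CNN}. Rifford \cite{Rif} used minimality to prove a Sard property for sub-Riemannian geodesics, in particular those of corank one. To our knowledge, the optimal smoothness for (\ref{MT}) and its dependence on $F$ have not been studied.\vspace*{0.05in}

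For a real number $k\geq1$, the class $C^k$ has its usual meaning if $k$ is an integer, and is the local H\"older class $C^{\lfloor k\rfloor,k-\lfloor k\rfloor}$ otherwise. We say that $\G$ is \emph{of class $C^k$} if its graph is closed and is a countable union of $C^k$ submanifolds $\Gamma$, called strata, such that
\begin{equation}\label{strat}
N(p;\gph\G)\subseteq N(p;\Gamma)\mbox{ for all }p\in\Gamma.
\end{equation}
This covers closed $C^k$ submanifolds. It also covers graphs given by finitely many $C^k$ equalities and inequalities whose active gradients with respect to $(x,z)$ are linearly independent.

We assume that $m\geq1$, $n\geq2$, and that $F$ spans $\R^n$. Coordinates transversal to the span of $F$ can always be counted among the parameters. We also assume that $F$ is \emph{tame}, that is, semialgebraic or, more generally, definable in an o-minimal structure on the real field \cite{DM}. For $v$ in $U:=\{v\;|\;\sigma(v)>0\}$, put
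$$F^v:=\{f\in F\;|\;\la v,f\ra=\sigma(v)\},\qquad L_v:=\mbox{\rm span}\,F^v.$$
Define $j=j(F):=\max_{v\in U}\dim F^v$ and
\begin{equation}\label{kappa}
\kappa(m,n,j):=\begin{cases}
2-\dfrac{2-j}{n-j}&\mbox{if }m=1,\ j\leq1,\\[1ex]
j&\mbox{if }m=1,\ j\geq2,\\
\max\{j,n/2\}&\mbox{if }m\geq2.
\end{cases}
\end{equation}

In Section 2 we prove that (\ref{Q}) holds almost everywhere in $\dom\T$ for every mapping of class $C^\kappa$, where $\kappa=\kappa(m,n,j)$. In Section 3 we show that $\kappa$ cannot be lowered for any triple $(m,n,j)$, even if one asks only that $\T$ be calm almost everywhere. Unless $m=j=1$, it is the exact threshold for each individual dynamic. For $m=j=1$, we locate the threshold of each dynamic between $2-2/n$ and $\kappa$ and show that the upper value occurs, but we do not compute it for every $F$.\vspace*{0.05in}

The proofs rely on three known results. The third is due to Norton, Bates, and Moreira; the cases we need are collected in \cite[Theorem 1.1]{FKR}.

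\begin{Theorem}\label{sing}{\rm(\cite[Theorem 9.13]{rw})} A lower semicontinuous function $\psi$ on a Euclidean space is Lipschitz continuous around $p\in\dom\psi$ if and only if $\partial^\infty\psi(p)=\{0\}$.
\end{Theorem}

\begin{Theorem}\label{mono}{\rm(\cite{CC})} A real function on $\R^n$ that is nondecreasing in each variable is Fr\'echet differentiable almost everywhere.
\end{Theorem}

\begin{Theorem}\label{sard}{\rm(\cite{BM,Mo,No})} Let $\Phi:X\to\R^l$ be a $C^k$ mapping on a $C^k$ submanifold of a Euclidean space. Suppose that its derivative has rank at most $b<l$ on a set $Z\subseteq X$, and put $\tau:=b+k(l-b)$. Then $\Phi(Z)$ has Lebesgue measure zero in each of the following cases:\\[1ex]
{\rm(i)} $\dim X\leq\tau$.\\
{\rm(ii)} $\Hm^\tau(Z)=0$.\\
{\rm(iii)} $k$ is an integer and $Z$ is a countable union of sets of finite $\Hm^\tau$ measure.
\end{Theorem}

Tameness is used only through smooth cell decomposition \cite[Section 4]{DM}: for each $l\in\N$, the domain of a definable mapping is a finite union of $C^l$ submanifolds on which the mapping is $C^l$. We apply this to $\rho$ and to the mapping that sends $v\in U$ to the orthogonal projector $P_v$ onto $L_v$. Since the convex cone $K:=\dom\rho$ has interior points, we obtain:\\[1ex]
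(T1) $U$ is a countable union of sets on each of which $v\mapsto P_v$ is Lipschitz.\\
(T2) $K$ is a finite union of $C^n$ submanifolds.\\
(T3) $\rho$ is $C^2$ near some point $f_0\in\inte K$ with $\rho(f_0)=1$.\vspace*{0.05in}

In what follows, $\B$ is the closed Euclidean unit ball, $\Hm^\tau$ is Hausdorff measure, and \emph{null} refers to Lebesgue measure. A submanifold $M$ has tangent space $T_zM$ and normal space $N(z;M)$, and $\nabla_M$ is the gradient along $M$. A function $\psi$ is \emph{calm} at $p\in\dom\psi$ if $|\psi(p')-\psi(p)|=O(\|p'-p\|)$ as $p'\to p$. The sets to which we apply Fubini's theorem are projections of Borel sets, so they and their slices are measurable.

\section{Lipschitz Continuity Almost Everywhere}

We begin with the pointwise criterion. Since $\rho$ is sublinear,
$$\partial\rho(w)=\{v\;|\;\sigma(v)\leq1,\ \la v,w\ra=\rho(w)\}\mbox{ for }w\in K.$$
If $w\neq0$, then $w/\rho(w)\in F$, and therefore
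\begin{equation}\label{face}
[w\neq0,\ v\in\partial\rho(w)]\Rightarrow[v\in U,\ w\in L_v].
\end{equation}

\begin{Proposition}\label{crit} If {\rm(\ref{Q})} holds at $(x,y)\in\dom\T$, then $\T$ is Lipschitz continuous around $(x,y)$.
\end{Proposition}
{\bf Proof.} Let $(u,-v)\in\partial^\infty\T(x,y)$. Choose $(x_i,y_i)\to(x,y)$ with $\T(x_i,y_i)\to\T(x,y)$, subgradients $(u_i,-v_i)\in\widehat\partial\T(x_i,y_i)$, and $\lambda_i\downarrow0$ with $\lambda_i(u_i,v_i)\to(u,v)$. Take $z_i\in\Pi(x_i,y_i)$ and put $w_i:=z_i-y_i$. Along a subsequence, $z_i\to z\in\Pi(x,y)$.

For $(x',z')\in\gph\G$ we have $\T(x',z'-w_i)\leq\rho(w_i)=\T(x_i,y_i)$. Hence $(u_i,-v_i)$ is a Fr\'echet normal to $\gph\G$ at $(x_i,z_i)$. Also $\T(x_i,\cdot)\leq\rho(z_i-\cdot)$ with equality at $y_i$, so $v_i\in\partial\rho(w_i)$. Multiplying by $\lambda_i$ and passing to the limit gives the premise of (\ref{Q}). Thus $(u,v)=0$, and Theorem \ref{sing} applies. $\h$\vspace*{0.05in}

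This is the argument of \cite[Theorem 3.7]{NL}, where only vectors $v\in F^\perp$ are tested. The two conditions agree when $0\in\inte F$, but in general (\ref{Q}) is needed. For the triangle $F$ with vertices $0,e_1,e_2$ in $\R^2$ and $\G\equiv\{0\}$, one has $F^\perp=\{0\}$, yet $(x,-e_1)$ is a boundary point of $\dom\T$.

The next step replaces $\rho$ by the finite convex functions
$$\rho_\ell(w):=\inf_{w'}\{\rho(w')+\ell\|w-w'\|\},\quad\ell\in\N.$$
The idea of deriving calmness almost everywhere from monotonicity is Clarke's \cite{Cl}.

\begin{Proposition}\label{pen} For almost every $(x,y)\in\dom\T$, there is $\ell\in\N$ such that
\begin{equation}\label{low}
\T(x,y')\geq\T(x,y)-\ell\|y'-y\|\mbox{ for all }y'\in\R^n.
\end{equation}
In this case, every $z\in\Pi(x,y)$ minimizes $\rho_\ell(\cdot-y)$ on $\G(x)$, and $\partial\rho_\ell(z-y)\subseteq\partial\rho(z-y)$.
\end{Proposition}
{\bf Proof.} Choose a basis $f_1,\dots,f_n$ in $F$ and a vector $p$ with $\la p,f_i\ra=1$ for all $i$. Subadditivity of $\rho$ gives $\T(x,y)\leq\T(x,y+tf_i)+t$ for $t\geq0$. So for fixed $x$ and $R\in\N$, the function $\min\{\T(x,\cdot),R\}+\la p,\cdot\ra$ is nondecreasing along each $f_i$. By Theorem \ref{mono}, for almost every $y$ with $\T(x,y)<R$, the inequality in (\ref{low}) holds for some $\ell$ and all $y'$ near $y$. Since $\T\geq0$, it holds for all $y'$ after increasing $\ell$. Fubini's theorem gives the first claim.

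Under (\ref{low}), every $z'\in\G(x)$ satisfies
$$\rho(z'-y)\geq\rho_\ell(z'-y)\geq\inf_{y'}\{\T(x,y')+\ell\|y'-y\|\}=\T(x,y),$$
with equality throughout for $z'\in\Pi(x,y)$. As $\rho_\ell\leq\rho$, the other claims follow. $\h$\vspace*{0.05in}

The following proposition is a Sard theorem for minimizers. It requires only one derivative.

\begin{Proposition}\label{C1} Let $M\subseteq\R^n$ be a $C^1$ submanifold, let $g\in C^1(M)$, and let $\phi:\R^n\to\R$ be convex. Let $A$ be the set of points $z\in M$ that minimize $\phi$ on $\{g=g(z)\}$ and satisfy
$$\nabla_Mg(z)=0,\qquad N(z;M)\cap\partial\phi(z)=\emptyset.$$
Then $g(A)$ is null.
\end{Proposition}
{\bf Proof.} It suffices to work near a point $z_0\in A$. By separation, some $e\in T_{z_0}M$ satisfies $\la v,e\ra\geq2$ for all $v\in\partial\phi(z_0)$. Parametrize a neighborhood of $z_0$ by a small open box with coordinates $(\xi,\tau)$, $\tau\in\R$, so that $\partial/\partial\tau=e$ at $z_0$. By upper semicontinuity of $\partial\phi$, the function $\phi$ increases in $\tau$ at rate at least $1$. Hence $(\xi,\tau)\mapsto(\xi,\phi)$ is a bi-Lipschitz homeomorphism onto an open set. In the new coordinates, $g$ becomes a Lipschitz function $\tilde g(\xi,t)$.

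Let $(\xi_0,t_0)$ represent a point of $A$, and let $s:=\tilde g(\xi_0,t_0)$. Take an open box $V\times J$ with rational vertices that contains $(\xi_0,t_0)$ and lies in the coordinate domain. By minimality, $\tilde g\neq s$ on the connected set $V\times\{t\in J\;|\;t<t_0\}$. Suppose that $\tilde g>s$ there. The Lipschitz function $\beta(t):=\inf_V\tilde g(\cdot,t)$ then satisfies
$$s\leq\beta(t)\leq\tilde g(\xi_0,t)=s+o(t_0-t)\mbox{ as }t\uparrow t_0.$$
Thus $\beta(t_0)=s$, and $\beta'(t_0)$ is zero or does not exist. A Lipschitz function of one variable maps the set of such points to a null set. If $\tilde g<s$, use the supremum instead. Only countably many functions $\beta$ occur, so $g(A)$ is null. $\h$\vspace*{0.05in}

The faces of $F$ matter at the remaining points, where a normal to $M$ is a subgradient. For the rest of this section, put $k:=\kappa(1,n,j)$ and $\alpha:=\min\{1,k-1\}$. These numbers are chosen so that
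\begin{equation}\label{id}
(1-\alpha)(n-1)+\alpha j=k.
\end{equation}

\begin{Lemma}\label{cover} Let $M=H^{-1}(0)$, where $H$ is a $C^k$ submersion from an open subset of $\R^n$ into $\R^{n-d}$ and $d\leq n-1$. Let $\Lambda\subseteq\R^{n-d}$ be a subspace of dimension $a\geq1$, and let $W\subseteq\R^n$ be a $C^1$ submanifold of dimension at most $b:=d+a$. Then
$$Z:=\{(z,w)\in M\times W\;|\;w\neq0,\ \nabla H(z)^T\lambda\in\partial\rho(w)\mbox{ for some }\lambda\in\Lambda\}$$
is a countable union of sets of finite $\Hm^{b+k}$ measure. If $d\leq n-2$ and $k\notin\N$, then $\Hm^{b+k}(Z)=0$.
\end{Lemma}
{\bf Proof.} By (\ref{face}), each $(z,w)\in Z$ admits a unit vector $\lambda\in\Lambda$ such that $v:=\nabla H(z)^T\lambda\in U$ and $w\in L_v$. After a countable decomposition of $Z$, we may assume that $z$ and $w$ range over compact subsets of charts and that $v$ lies in one of the sets in (T1).

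Let $0<r<1$. Cover the range of $z$ by $O(r^{-d})$ sets of diameter $r$, and the unit sphere of $\Lambda$ by $O(r^{-\alpha(a-1)})$ sets of diameter $r^\alpha$. For each pair of these sets, $v$ and $P_v$ vary by $O(r^\alpha)$. So $w$ stays within $O(r^\alpha)$ of a fixed subspace of dimension at most $j+1$, and hence in $O(r^{-\alpha(j+1)})$ balls of radius $r^\alpha$. The part of our compact subset of $W$ in each such ball is covered by $O(r^{-(1-\alpha)b})$ balls of radius $r$. Altogether, we need $O(r^{-\tau})$ sets of diameter $O(r)$, where
$$\tau=d+\alpha(a-1)+\alpha(j+1)+(1-\alpha)b=b+(1-\alpha)d+\alpha j.$$
By (\ref{id}), $\tau\leq b+k$. If $k\notin\N$, then $\alpha<1$, so the inequality is strict for $d\leq n-2$. $\h$

\begin{Proposition}\label{one} Let $M\subseteq\R^n$ be a $C^k$ submanifold and let $g\in C^k(M)$. The pairs $(g(z),y)$ such that
$$z\in M,\quad z\neq y,\quad\nabla_Mg(z)=0,\quad N(z;M)\cap\partial\rho(z-y)\neq\emptyset$$
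form a null subset of $\R^{1+n}$.
\end{Proposition}
{\bf Proof.} Let $d:=\dim M$. If $d=n$, there are no such pairs by (\ref{face}). Otherwise, write $M=H^{-1}(0)$ locally and apply Lemma \ref{cover} with $\Lambda=\R^{n-d}$, $W=\R^n$, and $b=n$. The set in question is $\Phi(Z')$, where
$$\Phi(z,w):=(g(z),z-w),\qquad Z':=\{(z,w)\in Z\;|\;\nabla_Mg(z)=0\}.$$
The derivative of $\Phi$ has rank $n$ on $Z'$. Theorem \ref{sard}(ii) or (iii) gives the result unless $d=n-1$ and $k\notin\N$.

In that case $k=1+\alpha$ with $0<\alpha<1$, and (\ref{id}) reads $1+\alpha+\alpha(d-j)=d$. After a countable decomposition of $Z'$, we may assume that $z$ lies in a compact cube $I$ of a chart, that $w$ is bounded, and that $w\in L_v$, where $v=\pm\nabla H(z)$ has a fixed sign and lies in one of the sets in (T1). Let $C$ be the compact set of critical points of $g$ in $I$. Divide $I$ into cubes of side $r$. For each such cube $J$ meeting $C$, let $\delta_J:=\max_J\dist(\cdot\,;C)\leq\sqrt d\,r$.

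For $(z,w)\in Z'$ with $z\in J$, the point $z-w$ is bounded and lies within $O(r^\alpha)$ of an affine subspace of dimension at most $j+1$. It therefore ranges over a set of volume $O(r^{\alpha(d-j)})$. The oscillation of $g$ on $J$ is $O(r\delta_J^\alpha)$. So the outer measure of $\Phi(Z')$ is at most a constant times
$$\sum_{J\cap C\neq\emptyset}r^d(\delta_J/r)^\alpha.$$
Fix $\ve>0$. The cubes with $\delta_J\leq\ve r$ contribute $O(\ve^\alpha)$. Each other cube has a part of volume at least $c_\ve r^d$ in $\{0<\dist(\cdot\,;C)\leq\sqrt d\,r\}$, where $c_\ve>0$ is independent of $r$. The volume of this set tends to zero with $r$, and so does the contribution of these cubes. Let $r\to0$ and then $\ve\to0$. $\h$\vspace*{0.05in}

When $0\notin\inte F$, condition (\ref{Q}) can also fail because the target is tangent to the boundary of $y+K$. The next result shows that this requires no additional smoothness, however large the faces of $K$ are.

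\begin{Proposition}\label{zero} Let $M\subseteq\R^n$ be a $C^k$ submanifold. The set of $y\in\R^n$ for which there exist $z\in M\setminus\{y\}$ and $v_0,v\in N(z;M)$ with
$$v_0\in\partial\rho(z-y),\quad v\neq0,\quad\sigma(v)\leq0,\quad\la v,z-y\ra=0$$
is null.
\end{Proposition}
{\bf Proof.} Put $w:=z-y$. Since $\la v_0,w\ra>0=\la v,w\ra$, the vectors $v_0$ and $v$ are independent, and $d:=\dim M\leq n-2$. Locally, write $M=H^{-1}(0)$, $v_0=\nabla H(z)^T\lambda_0$, and $v=\nabla H(z)^T\lambda$. Some linear functional with rational coefficients is positive at $\lambda_0$ and negative at $\lambda$. Its kernel $\Lambda$ contains $\lambda_0+\theta\lambda$ for some $\theta>0$, and $v_0+\theta v\in\partial\rho(w)$.

Let $W$ be a submanifold from (T2) containing $w$. The point $w$ maximizes $\la v,\cdot\ra$ on $K$. Hence $v\perp T_wW$ and $\dim W\leq n-1$. Thus $(z,w)$ belongs to the set $Z$ of Lemma \ref{cover}, with $a=n-d-1$ and $b=n-1$. Moreover, the derivative at $(z,w)$ of $\Phi:M\times W\to\R^n$, $\Phi(z,w):=z-w$, has range orthogonal to $v$. By Theorem \ref{sard}(ii) or (iii), $y=\Phi(z,w)$ lies in a null set that depends only on $H$, $\Lambda$, and $W$. Countably many such triples suffice. $\h$

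\begin{Theorem}\label{main} Let $\G:\R^m\tto\R^n$ be of class $C^\kappa$, where $\kappa=\kappa(m,n,j(F))$. Then {\rm(\ref{Q})} holds at almost every point of $\dom\T$. Consequently, $\T$ is Lipschitz continuous around almost every point of its domain.
\end{Theorem}
{\bf Proof.} We have $\kappa\geq k$, because $2-\frac2n\leq2-\frac1{n-1}\leq\frac n2$ for every integer $n\geq2$. Fix a stratum $\Gamma$. We must show that the points $(x,y)$ for which the implication (\ref{Q}) fails at some $z\in\Pi(x,y)$ with $(x,z)\in\Gamma$ form a null set. By (\ref{strat}), we may assume that $\Gamma$ has positive codimension. Then $\Gamma$ is null, so we may assume $z\neq y$. By Proposition \ref{pen}, we may also assume (\ref{low}) for some $\ell$. We distinguish three cases according to
$$c:=\dim\{u\;|\;(u,0)\in N((x,z);\Gamma)\},$$
which is the corank at $(x,z)$ of the projection $\Gamma\to\R^m$.\vspace*{0.05in}

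\emph{Case $c=0$.} Fix $x$. The points $z$ for which $(x,z)\in\Gamma$ has corank zero form a $C^k$ submanifold $M\subseteq\G(x)$. Since $z$ minimizes $\rho_\ell(\cdot-y)$ on $M$, there is
$$v_0\in N(z;M)\cap\partial\rho_\ell(z-y)\subseteq\partial\rho(z-y).$$
A pair $(u,v)\neq0$ violating (\ref{Q}) satisfies $(u,-v)\in N((x,z);\Gamma)$. Hence $v\in N(z;M)$, and $v\neq0$ because $c=0$. By Proposition \ref{zero}, $y$ lies in a null set. Fubini's theorem completes this case.\vspace*{0.05in}

\emph{Case $c=1$.} Let $(u,0)\neq0$ be normal to $\Gamma$ at the point considered. Order the coordinates so that $u_m\neq0$, and write $x=(x',s)$ with $s\in\R$. The $s$-axis is not tangent to $\Gamma$, and the projection of $\Gamma$ to the variable $x'$ is a submersion at this point. Thus the point has a neighborhood $O$ in $\Gamma$ whose slice at each fixed $x'$ has the form
$$\{(g(z),z)\;|\;z\in M\},$$
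with a $C^k$ submanifold $M\subseteq\R^n$ and $g\in C^k(M)$. The points of corank one in this slice are the critical points of $g$. Countably many such neighborhoods cover all points of corank one.

Fix $O$ and $x'$. Our nearest point $z$ satisfies $g(z)=s$ and $\nabla_Mg(z)=0$, and it minimizes $\rho_\ell(\cdot-y)$ on $\{g=s\}\subseteq\G(x)$. If $N(z;M)$ meets $\partial\rho_\ell(z-y)$, then $(s,y)$ lies in the null set of Proposition \ref{one}. Otherwise, by Proposition \ref{C1}, $s$ lies in a null set that depends only on $y$ and $\ell$. Apply Fubini's theorem, first in $(s,y)$ and then in $x'$.\vspace*{0.05in}

\emph{Case $c\geq2$.} Here $m\geq2$ and $\dim\Gamma\leq m+n-2\leq m-2+2\kappa$. Theorem \ref{sard}(i), applied to the $C^\kappa$ projection $\Gamma\to\R^m$ with $b=m-2$, shows that $x$ lies in a null set.\vspace*{0.05in}

The last assertion of the theorem follows from Proposition \ref{crit}. $\h$

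\section{Sharpness of the Exponents and Applications}

All our counterexamples come from one construction. Its nested cubes and cutoff functions go back to Whitney \cite{W}, Kaufman \cite{K}, and Bates \cite{B}. A large set of critical values is not enough here, because the critical points must also be nearest points for a set of $y$ of positive measure. We arrange this by adding increasingly steep quadratic terms, in a manner reminiscent of the Borwein--Preiss variational principle \cite{BP}.

Given integers $0\leq e\leq d$, write $w=(w^\flat,w^\sharp)\in\R^e\times\R^{d-e}$ and let $Q_0:=[-1,1]^d$. Call $\psi\in C^1(\R^d)$ \emph{admissible} if it depends only on $w^\sharp$, $\|\nabla\psi\|\leq1/2$, and $\nabla\psi$ is Lipschitz with constant $1$.

\begin{Proposition}\label{con} Let $k\geq1$, and suppose that one of the following holds:\\[1ex]
{\rm(a)} $e=d$ and $k<d$.\\
{\rm(b)} $e\leq1$, $e<d$, and $k<2-\dfrac{2-e}{d+1-e}$.\\[1ex]
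Then there exist $g,h\in C^k(\R^d)$, numbers $0<\mu<\eta<1$, and a compact set $E\subseteq(0,1)\cap g(Q_0)$ of positive measure with these properties: $h\geq0$; $g=0$ outside $Q_0$; and each $s\in E$ admits points $s_i\in(0,1)$, $i\geq1$, such that $|s_i-s|\leq\mu^i$ and
\begin{equation}\label{gap}
\inf_{\{g=s_i\}}(h+\psi)\geq\min_{\{g=s\}}(h+\psi)+\eta^i\mbox{ for every admissible }\psi.
\end{equation}
\end{Proposition}
{\bf Proof.} \emph{Step 1: the parameters.} For integers $B\geq1$ and $A\geq dB$, put
$$r:=\frac1{10A},\qquad\mu:=(2A+1)^{-e}B^{e-d},\qquad\gamma:=1+20\sqrt d\,B.$$
We choose $A$, $B$, and $\eta$ so that
\begin{equation}\label{par}
\mu<\eta<r^k.
\end{equation}
In case (a), take $B=1$, $A$ large, and any $\eta$ between $\mu$ and $r^k$. In case (b), choose $\theta$ with $\frac1{2-k}<\theta<\frac{d+1-e}{2-e}$, so that $\theta>1$. Let $A:=\lceil B^\theta\rceil$ and $\eta:=\gamma r^2$. As $B\to\infty$, the three numbers in (\ref{par}) are of orders $B^{-e\theta-d+e}$, $B^{1-2\theta}$, and $B^{-k\theta}$. These exponents increase strictly, so any large $B$ works.\vspace*{0.05in}

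\emph{Step 2: cubes and intervals.} Let $\Q_0:=\{Q_0\}$. A cube $Q\in\Q_i$ is closed, with center $c_Q$ and half-side $r^i$. Its children in $\Q_{i+1}$ have centers
$$c_Q+5r^{i+1}\xi,\qquad\xi\in\{-A,\dots,A\}^d.$$
Their concentric doubles are disjoint and lie in the interior of $Q$. Give each child the \emph{color} $(\xi^\flat,\xi^\sharp\bmod B)$. There are $1/\mu$ colors. Since $5Ar^{i+1}=r^i/2$, whenever $\|w^\sharp-c_Q^\sharp\|\leq r^i/2$ there is a child $Q'$ of any prescribed color with
\begin{equation}\label{net}
\|w^\sharp-c_{Q'}^\sharp\|\leq\delta_i:=5\sqrt d\,Br^{i+1}\leq r^i.
\end{equation}

Let $I_{Q_0}:=[0,1]$. For $Q\in\Q_i$, divide $I_Q$ into $1/\mu$ equal closed intervals, labeled by the colors in a fixed order. Shrink each about its midpoint by the factor $1-(i+2)^{-2}$, and assign it to all children of that color. Intervals of the same level are then equal or disjoint. The set
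$$E:=\bigcap_{i\geq0}\ \bigcup_{Q\in\Q_i}I_Q\subseteq(0,1)$$
has measure $\prod_{i\geq0}(1-(i+2)^{-2})=1/2$.\vspace*{0.05in}

\emph{Step 3: the functions.} Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on $Q_0$ and is supported in $2Q_0$. Let $a_Q$ be the left endpoint of $I_Q$, and let $\pi_{Q_0}(w):=\frac12\|w^\sharp\|^2$. For $Q\in\Q_i$ with $i\geq1$ and parent $Q^-$, put
$$\chi_Q(w):=\chi\Big(\frac{w-c_Q}{r^i}\Big),\qquad\pi_Q(w):=\pi_{Q^-}(w)+\frac{\gamma^i-\gamma^{i-1}}2\|w^\sharp-c_Q^\sharp\|^2.$$
In case (a), all $\pi_Q$ vanish. Define
\begin{align*}
g&:=\sum_{i\geq1}\sum_{Q\in\Q_i}(a_Q-a_{Q^-})\chi_Q,\\
h&:=\pi_{Q_0}+\sum_{i\geq1}\Big[\sum_{Q\in\Q_i}(\pi_Q-\pi_{Q^-})\chi_Q+3\eta^{i-2}\Big(1-\sum_{Q\in\Q_i}\chi_Q\Big)\Big].
\end{align*}
The derivatives of order $l$ of the $i$th terms are $O(\eta^ir^{-li})$. By interpolation, their $C^k$ norms are $O(\eta^ir^{-ki})$, so $g,h\in C^k$ by (\ref{par}). Clearly $h\geq0$ and $g=0$ outside $Q_0$. The sums telescope along nested cubes, which gives
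\begin{equation}\label{tel}
g(w)\in I_Q\mbox{ and }h(w)=\pi_Q(w)+O(\eta^i)\mbox{ for }w\in Q\in\Q_i.
\end{equation}
If $w\in Q\in\Q_i$ lies in no child of $Q$, then all cutoffs of level $i+2$ vanish at $w$, and so
\begin{equation}\label{bar}
h(w)\geq\pi_Q(w)+3\eta^i.
\end{equation}

\emph{Step 4: minimizers stay in the cubes.} Fix $s\in E$ and an admissible $\psi$. Let $\Q_i(s):=\{Q\in\Q_i\;|\;s\in I_Q\}$. The family $\Q_{i+1}(s)$ consists of the children of one color of the cubes in $\Q_i(s)$. Put
$$u_Q:=\pi_Q+\psi,\qquad V_i:=\min_{Q\in\Q_i(s)}\ \min_{w\in\R^d}u_Q(w).$$
We claim that every minimizing pair $(Q,w)$ for $V_i$ satisfies $\|w^\sharp-c_Q^\sharp\|\leq r^i/2$, and that
\begin{equation}\label{inc}
V_i\leq V_{i+1}\leq V_i+\eta^i.
\end{equation}
This is trivial in case (a). In case (b), regard $u_Q$ as a function of $w^\sharp$. It is coercive, and its gradient is Lipschitz with constant $2\gamma^i$ for $Q\in\Q_i$. For $i=0$, stationarity gives $\|w^\sharp\|=\|\nabla\psi(w)\|\leq1/2$.

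Suppose that the bound holds for a minimizing pair $(Q,w)$ at level $i$. Choose a child $Q'\in\Q_{i+1}(s)$ as in (\ref{net}). Then
$$V_{i+1}\leq u_{Q'}(c_{Q'})=u_Q(c_{Q'})\leq V_i+\gamma^i\delta_i^2\leq V_i+\eta^i.$$
The functions $u_Q$ increase from parent to child, so (\ref{inc}) follows. Now let $(P,\omega)$ be a minimizing pair at level $i+1$. We have $u_{P^-}\geq V_i$ everywhere and $u_{P^-}(\omega)\leq V_{i+1}$. A function $u$ whose gradient has Lipschitz constant $L$ satisfies $\|\nabla u\|^2\leq2L(u-\inf u)$. Hence
$$\|\nabla u_{P^-}(\omega)\|^2\leq4\gamma^i(V_{i+1}-V_i)\leq4\gamma^{2i}\delta_i^2.$$
Stationarity of $u_P$ at $\omega$ means that $\nabla u_{P^-}(\omega)=-(\gamma^{i+1}-\gamma^i)(\omega^\sharp-c_P^\sharp)$. Therefore $\|\omega^\sharp-c_P^\sharp\|\leq2\delta_i/(\gamma-1)=r^{i+1}/2$, and the claim is proved.\vspace*{0.05in}

\emph{Step 5: proof of {\rm(\ref{gap})}.} Since $u_Q$ does not depend on $w^\flat$, Step 4 provides minimizing pairs $(Q_i,w_i)$ with $w_i\in Q_i$. By (\ref{tel}), a cluster point $\bar w\in Q_0$ of $(w_i)$ satisfies $g(\bar w)=s$ and $(h+\psi)(\bar w)=\lim V_i$. Since $\eta<1/2$, (\ref{inc}) gives
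$$V:=\min_{\{g=s\}}(h+\psi)\leq V_l+2\eta^l\mbox{ for all }l\geq0.$$
For $i\geq1$, let $s_i$ be the left endpoint of the interval of level $i$ that contains $s$. Then $s_i\in(0,1)$, $|s_i-s|\leq\mu^i$, and $s_i$ lies in no interval of level $i+1$. Let $g(w)=s_i$. Then $w\in Q_0$, and by (\ref{tel}) there is a last cube $Q$ containing $w$, of some level $l\leq i$. The interval $I_Q$ contains $s_i$ and hence $s$, so $Q\in\Q_l(s)$. By (\ref{bar}),
$$(h+\psi)(w)\geq V_l+3\eta^l\geq V+\eta^l\geq V+\eta^i.$$
This is (\ref{gap}). $\h$

\begin{Theorem}\label{sharp} Let $k\geq1$, and suppose that one of the following holds:\\[1ex]
{\rm(i)} $k<j(F)$.\\
{\rm(ii)} $k<2-2/n$.\\
{\rm(iii)} $k<2-1/(n-1)$ and $F=\B+[-e_1,e_1]$, a dynamic with $j(F)=1$.\\
{\rm(iv)} $k<n/2$ and $m\geq2$.\\[1ex]
Then there is a mapping $\G:\R^m\tto\R^n$, whose graph is a closed $C^k$ submanifold, such that $\T$ is finite on an open set and fails to be calm on a subset of it of positive measure.
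\end{Theorem}
{\bf Proof.} By adding parameters on which $\G$ does not depend, we may take $m=1$ in (i)--(iii) and $m=2$ in (iv). Linear changes of coordinates in $\R^n$ do not affect the conclusion. In each case, $\gph\G$ will be the graph of a globally defined $C^k$ mapping into $\R^2$, up to the order of the coordinates.\vspace*{0.05in}

(i) Choose $v$ with $\sigma(v)=1$ and $\dim F^v=j$. Take linear coordinates $z=(w,w',\tau)\in\R^j\times\R^{n-1-j}\times\R$ such that $\tau=\la v,z\ra$ and $F^v\supseteq[-2,2]^j\times\{0\}\times\{1\}$. Apply Proposition \ref{con}(a) with $d=j$, and set
$$\G(x):=\{(w,w',h(w))\;|\;g(w)=x,\ w'\in\R^{n-1-j}\}.$$
Let $y=(p,p',-t)$ with $p\in Q_0$ and $t\geq1$. For $x\in(0,1)$,
$$\T(x,y)=t+\inf_{\{g=x\}}h.$$
Indeed, the lower bound follows from $\rho\geq\la v,\cdot\ra$, and the upper bound follows by taking $w'=p'$. This value is finite for $0<x<\max E$, since $g(Q_0)$ is an interval containing $0$ and $E$. For $s\in E$, (\ref{gap}) with $\psi=0$ gives $\T(s_i,y)-\T(s,y)\geq\eta^i$. As $|s_i-s|\leq\mu^i$ and $\mu<\eta$, $\T$ is not calm at $(s,y)$.\vspace*{0.05in}

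(ii) and (iii) Here $n\geq3$. Apply Proposition \ref{con}(b) with $d=n-1$, taking $e=0$ in (ii) and $e=1$ in (iii). In (ii), take $f_0$ from (T3). Since $\la\nabla\rho(f_0),f_0\ra=1$, there are linear coordinates $z=(w,\tau)$ in which $f_0=\nabla\rho(f_0)=(0,1)$. In (iii), the standard coordinates have this property for $f_0=e_n$, and $\rho$ does not depend on $w^\flat$ near $f_0$. Set
$$\G(x):=\{(w,h(w))\;|\;g(w)=x\}.$$

For $y\in-Rf_0+\B$, let $\ph(z):=\rho(z-y)-\rho(-y)$. By homogeneity of $\rho$, as $R\to\infty$, $\ph$ tends to the coordinate function $\tau$ in $C^2$ on bounded sets, uniformly in $y$. Put $h_0:=\max_{Q_0}h$ and $X:=2Q_0\times[-2,h_0+2]$. For large $R$, we have $|\ph-\tau|<1$ and $\partial\ph/\partial\tau\geq1/2$ on $X$. For each $t\in[-1,h_0+1]$, the implicit function theorem then represents $\{\ph=t\}\cap X$ as a graph
$$\tau=t-\psi(w),\qquad w\in2Q_0.$$
Here $\psi$ depends only on $w^\sharp$ and tends to zero in $C^2$ as $R\to\infty$, uniformly in $t$ and $y$. Multiplying by a fixed cutoff in $w^\sharp$, we can therefore fix $R$ so large that each such $\psi$ agrees on $Q_0$ with an admissible function. As in (i), $\T(x,y)$ is finite for $0<x<\max E$.

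Let $s\in E$, and take
$$t:=\T(s,y)-\rho(-y)=\min_{\{g=s\}}\ph(w,h(w))\in[-1,h_0+1].$$
The corresponding $\psi$ satisfies $h+\psi\geq t$ on $\{g=s\}$. By (\ref{gap}), $h\geq t-\psi+\eta^i$ on $\{g=s_i\}$, and hence $\ph(w,h(w))\geq t+\eta^i/2$ there. Thus $\T(s_i,y)\geq\T(s,y)+\eta^i/2$, and $\T$ is calm at no point of $E\times(-Rf_0+\B)$.\vspace*{0.05in}

(iv) Repeat the construction of $g$ with $e=d=n$, with $2A+1$ a perfect square, and with squares in place of intervals. That is, start from $I_{Q_0}=[0,1]^2$, divide each $I_Q$ into $1/\mu$ equal squares, shrink them as before, and let $a_Q$ be the lower left corner of $I_Q$. Since $k<n/2$, we have $\mu^{1/2}<r^k$ for large $A$, so $g:\R^n\to\R^2$ is of class $C^k$. The compact set $E$ is nowhere dense and has area $1/4$. Moreover,
$$E\subseteq g(Q_0)=g(\R^n)\subseteq E\cup\bigcup_{Q\neq Q_0}[a_{Q^-},a_Q].$$
By Baire's theorem, the complement of $g(\R^n)$ is dense.

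Choose a closed ball $Y$ with $Q_0-Y\subseteq\inte K$, and let $R:=\max_{Q_0-Y}\rho$. Choose a distant closed ball $Y'$ with $Y'-Y\subseteq\inte K$ and $\rho\geq R+1$ on $Y'-Y$. It is disjoint from $Q_0$. Let $g_1:\R^n\to\R^2$ be smooth and supported in $Y'$, with $g_1(Y')\supseteq[0,1]^2$, and set $\G:=(g+g_1)^{-1}$. Then $\T$ is finite on $[0,1]^2\times Y$, and $\T\leq R$ on $E\times Y$. On the other hand, $\T(x,y)\geq R+1$ if $x\notin g(\R^n)$ and $y\in Y$. Hence $\T$ is discontinuous at every point of $E\times Y$. $\h$\vspace*{0.05in}

Comparing the four cases with (\ref{kappa}) shows that $\kappa(m,n,j)$ cannot be lowered in Theorem \ref{main}. Together, the two theorems give the following characterization.

\begin{Corollary}\label{equiv} Suppose that $(m,j(F))\neq(1,1)$, and let $k\geq1$. The following are equivalent:\\[1ex]
{\rm(i)} $k\geq\kappa(m,n,j(F))$.\\
{\rm(ii)} For every $\G$ of class $C^k$, condition {\rm(\ref{Q})} holds almost everywhere in $\dom\T$.\\
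{\rm(iii)} For every $\G$ of class $C^k$, $\T$ is Lipschitz continuous around almost every point of $\dom\T$.\\
{\rm(iv)} For every $\G$ of class $C^k$, $\T$ is calm at almost every point of $\dom\T$.
\end{Corollary}

\begin{Corollary} Let $k\geq1$. The distance function {\rm(\ref{D})} is Lipschitz continuous around almost every point of its domain, for every $\G:\R^m\tto\R^n$ of class $C^k$, if and only if
$$k\geq2-\frac2n\mbox{ when }m=1,\qquad k\geq\frac n2\mbox{ when }m\geq2.$$
The same holds for distances in the $\ell^p$ norms with $1<p<\infty$. For a polyhedral norm, the condition is $k\geq n-1$ for every $m$.
\end{Corollary}
{\bf Proof.} The $\ell^p$ balls are strictly convex and definable in the real exponential field, so they are tame with $j=0$. A polyhedral ball has $j=n-1$ and $\kappa=n-1$. Apply Corollary \ref{equiv}. In the one case it omits, a polygon with $m=1$, we have $\kappa=1$ and Theorem \ref{main} suffices. $\h$

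\begin{Corollary} Let $F$ be a tame compact convex set that spans an $n$-dimensional subspace of $\R^{m+n}$, and let $\Omega\subseteq\R^{m+n}$ be a closed submanifold of class $C^{\kappa(m,n,j(F))}$. Then the minimal time function to the fixed target $\Omega$ is Lipschitz continuous around almost every point of its domain. If $(m,j(F))\neq(1,1)$, no smaller order $k\geq1$ has this property.
\end{Corollary}
{\bf Proof.} Identify the span of $F$ with $\{0\}\times\R^n$. The function in question is then (\ref{MT}) for the mapping whose graph is $\Omega$. $\h$\vspace*{0.05in}

The threshold depends on the position of the dynamic as well as on its shape.

\begin{Example}{\rm Let $m=1$, $n\geq3$, and $F=\{w\in\B\;|\;w_n\geq0\}$. The flat face of $F$ is exposed only by vectors with $\sigma(v)=0$. So $j(F)=0$, and the threshold is $2-2/n$. For the translate $F-\ve e_n$ with any $\ve>0$, the flat face is exposed by $-e_n\in U$, and the threshold jumps to $n-1$.}
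\end{Example}

\end{document}
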